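# The Gap of the Rank Relaxation in Multiple Modular Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple Modular Design (MMD) asks for $p$ standard modules from which a matrix of demands can be met at least cost. Zhu, Birge and Zhang replace the requirement of $p$ modules by the requirement that the supply matrix have rank $p$. This is only a relaxation, and we determine its worst-case gap up to logarithmic factors. For continuous designs and $p\ge3$, the largest ratio of the true optimum to the relaxed optimum lies between $\sqrt p/(8\ln^2p)$ and $2\sqrt p$. The upper bound comes from a polynomial-time rounding algorithm. The lower bound survives a very large increase in the number of modules: for demand matrices of rank at most $r$ and $p\ge r$ modules, the worst ratio of supply to demand is $r^{1/2-o(1)}$ if and only if $\ln p=r^{o(1)}$. We also treat $p\le\sqrt r$ for matrices whose positive entries within each column are comparable. There the worst ratio is $r/p$, up to factors polylogarithmic in the size of the matrix.

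## 1. Introduction

A manufacturer who assembles products from standard modules pays for two things: the design of each module, and the functions that customers receive without needing them. The central question of modular design is how the second cost falls as more modules are designed.

It is natural to expect the rank of the demand matrix to decide this, since rank counts the independent patterns of demand. A small example shows that it does not do so exactly. Suppose there are four functions A, B, C, D, and four customer types who need DA, AB, BC and CD. The first and third demands add up to the same total as the second and fourth, so the rank is three. Without over-supply, however, a module can serve at most two of the eight requirements. Four modules are therefore needed. This paper asks how far rank can mislead.

Evans [5] introduced the single-module problem, and Charnes and Kirby [3] transformed it into a convex program. Evans [6] later allowed several modules. Rutenberg and Shaftel [14] and Shaftel and Thompson [15] developed heuristics for that case. Leplat, Nesterov, Gillis and Glineur [8] study the same program under the name *nonnegative matrix over-approximation*.

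Zhu, Birge and Zhang [16] add design costs and build their method on two structural statements. Their Theorem 2 says that designing $p$ modules is equivalent to finding a cheapest rank-$p$ matrix above the demand matrix. Their Lemma 2 says that an optimal design needs no more modules than the rank of the demand matrix. Both arguments identify rank with nonnegative rank. The two agree up to rank two, but not beyond (Cohen and Rothblum [4]).

Lower bounds on nonnegative rank do not show what this distinction costs. Results such as those of Braun, Fiorini, Pokutta and Steurer [2] and Montanaro [10] exclude exact or nearly exact factorizations. They leave open that a few modules always meet low-rank demand at a constant multiple of its cost. In the other direction, one module meets rank-$r$ demand at $r$ times its cost. This is a form of the bound on information storability in Matsumoto and Kimura [9]. We know of no earlier result that locates the answer between a constant and $r$.

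We show that the answer is $\sqrt r$, up to logarithmic factors. Every demand matrix of rank $r$ can be met by $r$ modules so that each customer type receives at most $2\sqrt r$ times the value it ordered. Conversely, there are explicit integer matrices of rank at most $r$ on which every design with $p\ge3$ modules costs at least $\sqrt r/(8\ln^2p)$ times the demand. These bounds replace both statements of [16] by nearly sharp approximate versions. They also show that, in the worst case, $r^{100}$ modules are hardly better than $r$.

The tools are borrowed from other areas. The upper bounds use volumetric spanners [1, 7] and Maurey's sampling argument [13]. The lower bound uses the squared inner product matrix, which also appears in [10]. We analyze it by hypercontractivity, in the spirit of lower bounds for locality-sensitive hashing [11].

## 2. Problem Formulation

We use the following notation.

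- $m$ = the number of functions;
- $n$ = the number of demand types;
- $p$ = the number of modules;
- $R$ = the nonzero, nonnegative $m\times n$ demand matrix, with columns $R_j$;
- $X$ = the $m\times p$ matrix whose columns are the modules;
- $Y$ = the $p\times n$ matrix of amounts of each module used for each demand type;
- $c_k\ge0$ = the cost of designing the $k$th module;
- $\|A\|$ = the sum of the entries of a nonnegative matrix or vector $A$.

As in [16], the variables are continuous. Function costs and customer counts are absorbed by scaling the rows and columns of $R$, which preserves rank. The problem for fixed $p$ is

$$\text{(TP)}\qquad \mathrm{TP}_p(R)=\min\{\|XY\| : XY\ge R,\ X\ge0,\ Y\ge0\}.$$

Its value is nonincreasing in $p$. The problem with design costs is

$$\text{(P1)}\qquad \min_{p\ge1}\Big\{\mathrm{TP}_p(R)+\sum_{k=1}^pc_k\Big\},$$

and the rank relaxation is

$$\text{(TPP)}\qquad \mathrm{TPP}_p(R)=\min\{\|R'\| : R'\ge R,\ \operatorname{rank}R'\le p\}.$$

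Clearly $\|R\|\le\mathrm{TPP}_p(R)\le\mathrm{TP}_p(R)$. We study

$$G(r,p)=\sup\Big\{\frac{\mathrm{TP}_p(R)}{\|R\|} : \operatorname{rank}R\le r\Big\},$$

where the supremum is over demand matrices of all sizes. The Lagrangian dual of (TP) has value $\|R\|$ [16], so $G(r,p)$ is also the worst multiplicative duality gap at rank $r$.

We say that a feasible design has *ratio $L$ for every type* if $\|(XY)_j\|\le L\|R_j\|$ for all $j$. Zero columns can be deleted, and we write $q_j=R_j/\|R_j\|$ for the normalized demands. A design for the $q_j$ becomes a design for $R$ when column $j$ of $Y$ is multiplied by $\|R_j\|$.

## 3. Structural Analysis

We first select a short list of demands from which all the others can be recovered with small, possibly negative, coefficients. Such a list is a volumetric spanner [7]. The exchange argument below is known (see [1]), and we include it for completeness.

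**Lemma 1** *Let $q_1,\dots,q_n$ span a space of dimension at most $r$. There is a list $z_1,\dots,z_{2r}$ of these vectors, with repetitions allowed, such that for every $j$,*

$$q_j=\sum_{l=1}^{2r}\lambda_{lj}z_l\qquad\text{with}\qquad\sum_{l=1}^{2r}\lambda_{lj}^2\le1.\tag{3.1}$$

*Proof:* We may assume that the dimension is exactly $r$, since a shorter list can be padded using zero coefficients. Work in coordinates on the span and put $M=\sum_lz_lz_l^T$. Choose a list with $\det M>0$ such that no replacement of one member by some $q_j$ multiplies $\det M$ by more than $1+1/(2r)$. A list of maximum determinant has this property.

Fix $j$ and let $\tau=q_j^TM^{-1}q_j$. Replacing $z_l$ by $q_j$ multiplies the determinant by

$$(1-z_l^TM^{-1}z_l)(1+\tau)+(z_l^TM^{-1}q_j)^2.$$

We have $\sum_lz_l^TM^{-1}z_l=r$ and $\sum_l(z_l^TM^{-1}q_j)^2=\tau$. Summing over $l$ therefore gives $r(1+\tau)+\tau\le2r+1$, so $\tau\le1$. The coefficients $\lambda_{lj}=z_l^TM^{-1}q_j$ satisfy (3.1). $\diamond$

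The next theorem turns this signed representation into designs. Write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

**Theorem 1** *Let $R$ have rank at most $r$.*

*(a) For $1\le p\le2r$, there is a design with $p$ modules and ratio $\lceil2r/p\rceil\sqrt p$ for every type. For $p=r$ this ratio is $2\sqrt r$.*

*(b) For each integer $k\ge1$, there is a design with at most $(2r)^k$ modules and ratio $1+\sqrt{r/(2k)}$ for every type.*

*Proof:* Take the list of Lemma 1. Each $z_l$ is nonnegative and has $\|z_l\|=1$.

(a) Divide $\{1,\dots,2r\}$ into $p$ nonempty blocks of size at most $\lceil2r/p\rceil$. For each block $B$, define a module and its amounts by

$$x_B=\sum_{l\in B}z_l,\qquad y_{Bj}=\max_{l\in B}(\lambda_{lj})_+.\tag{3.2}$$

Then $\sum_By_{Bj}x_B\ge\sum_l\lambda_{lj}z_l=q_j$. Also $\sum_By_{Bj}^2\le1$, so $\sum_By_{Bj}\le\sqrt p$. Each module costs at most $\lceil2r/p\rceil$, which proves (a).

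(b) Let $z_{il}$ be the $i$th entry of $z_l$, and put $S_i=\sum_lz_{il}$, so that $\sum_iS_i=2r$. Functions with $S_i=0$ are never demanded and can be ignored. For each sequence $\sigma=(l_1,\dots,l_k)\in\{1,\dots,2r\}^k$, define a module and its amounts by

$$x_{i\sigma}=S_i\prod_{h=1}^k\frac{z_{il_h}}{S_i},\qquad y_{\sigma j}=\Big(\frac1k\sum_{h=1}^k\lambda_{l_hj}\Big)_+.$$

Fix $i$ and $j$. Draw $l_1,\dots,l_k$ independently with probabilities $z_{il}/S_i$, and let $\Lambda$ be the average of the $\lambda_{l_hj}$. Then

$$S_i\,\mathbb E\Lambda=q_{ij}\ge0,\qquad (XY)_{ij}=S_i\,\mathbb E\Lambda_+=q_{ij}+S_i\,\mathbb E\Lambda_-.$$

In particular, the design is feasible. Because $\mathbb E\Lambda\ge0$,

$$\mathbb E\Lambda_-\le\mathbb E(\Lambda-\mathbb E\Lambda)_-=\tfrac12\mathbb E|\Lambda-\mathbb E\Lambda|\le\frac12\Big(\frac1{kS_i}\sum_lz_{il}\lambda_{lj}^2\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, the over-supply to type $j$ is at most

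$$\frac1{2\sqrt k}\Big(\sum_iS_i\Big)^{1/2}\Big(\sum_{i,l}z_{il}\lambda_{lj}^2\Big)^{1/2}\le\sqrt{\frac r{2k}}.\qquad\diamond$$

We now construct demands on which no choice of modules does much better. For integers $d\ge2$ and $t\ge1$, index both the functions and the demand types by $\{-1,1\}^{dt}$. Write an index as $u=(u^1,\dots,u^t)$ with $u^h\in\{-1,1\}^d$, and define

$$R^{d,t}_{uv}=\prod_{h=1}^t\langle u^h,v^h\rangle^2.$$

For $u,v\in\{-1,1\}^d$ we have $\langle u,v\rangle^2=d+2\sum_{a<b}(u_au_b)(v_av_b)$. Hence

$$\operatorname{rank}R^{d,t}\le\Big(1+\binom d2\Big)^t.\tag{3.3}$$

Call a random pair $(u,v)$ *$\rho$-correlated* if $u$ is uniform and, independently in each coordinate, $v$ agrees with $u$ with probability $(1+\rho)/2$. Write $\mathbb E_\rho$ for expectation over such a pair and $\mathbb E$ for uniform expectation. We use the two-function hypercontractive inequality [12, Chapters 9 and 10]: for $0\le\rho\le1$ and nonnegative functions $f,g$ on the cube,

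$$\mathbb E_\rho[f(u)g(v)]\le(\mathbb Ef^{1+\rho})^{1/(1+\rho)}\,(\mathbb Eg^{1+\rho})^{1/(1+\rho)}.\tag{3.4}$$

The idea is that correlated pairs have far larger requirements than typical pairs. By (3.4), a module can favor these pairs only if it is very specialized, and a design with few modules cannot consist of very specialized ones.

**Theorem 2** *For every $p\ge1$ and $0<\rho\le1$,*

$$\frac{\mathrm{TP}_p(R^{d,t})}{\|R^{d,t}\|}\ \ge\ p^{-2\rho/(1+\rho)}\big(1+(d-1)\rho^2\big)^t.$$

*Proof:* Let $F=R^{d,t}/d^t$, whose average entry is 1. Take a feasible design and discard any module that contributes nothing. We can write

$$Q(u,v):=\frac{(XY)_{uv}}{d^t}=\sum_kw_kf_k(u)g_k(v)\ge F(u,v),$$

where there are at most $p$ terms, $w_k>0$, $f_k,g_k\ge0$, and $\mathbb Ef_k=\mathbb Eg_k=1$. The ratio of supply to demand is $w=\sum_kw_k$. Put

$$\alpha=\frac1w\sum_kw_kf_k,\qquad\beta=\frac1w\sum_kw_kg_k,\qquad s=\frac\rho{1+\rho}.$$

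Both $\alpha$ and $\beta$ have mean 1. They are positive everywhere, since $F$ has no zero row or column. We bound

$$T=\mathbb E_\rho\big[Q(u,v)\,\alpha(u)^{-s}\beta(v)^{-s}\big]$$

from both sides.

For the lower bound, the expansion used for (3.3) gives

$$Z:=\mathbb E_\rho F=(1+(d-1)\rho^2)^t.$$

Let $P$ be the $\rho$-correlated distribution reweighted by $F/Z$. The probability of $(u,v)$ under $P$ depends only on the coordinatewise product of $u$ and $v$, so both marginals of $P$ are uniform. By feasibility and two uses of Jensen's inequality,

$$T\ge Z\,\mathbb E_P[\alpha(u)^{-s}\beta(v)^{-s}]\ge Z\exp(-s\,\mathbb E\ln\alpha-s\,\mathbb E\ln\beta)\ge Z.$$

For the upper bound, note that $f_k/\alpha\le w/w_k$ everywhere. Hence

$$\mathbb E(f_k\alpha^{-s})^{1+\rho}=\mathbb E\big[f_k(f_k/\alpha)^\rho\big]\le(w/w_k)^\rho,$$

and the same holds for $g_k\beta^{-s}$. Applying (3.4) to each term of $Q$ gives

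$$T\le\sum_kw_k(w/w_k)^{2s}=w\sum_k(w_k/w)^{1-2s}\le w\,p^{2s}.$$

The last step follows from concavity, as $0\le1-2s<1$. Therefore $w\ge p^{-2s}Z$. $\diamond$

Combining the two theorems gives our main result.

**Theorem 3** *(a) For all $p\ge r\ge3$,*

$$\frac{\sqrt r}{8\ln^2p}\le G(r,p)\le2\sqrt r.$$

*If $p\ge2r$, then also $G(r,p)\le1+\sqrt{r\ln(2r)/\ln p}$.*

*(b) Let $p=p(r)\ge r$. As $r\to\infty$, we have $G(r,p)=r^{1/2-o(1)}$ if and only if $\ln p=r^{o(1)}$.*

*(c) Fix $0<\varepsilon<1$ and $C\ge1$. For infinitely many $r$, there is an integer demand matrix $R$ of rank at most $r$, with $r^{O_{\varepsilon,C}(1)}$ rows and columns, such that $\mathrm{TP}_p(R)\ge r^{1/2-\varepsilon}\|R\|$ for all $p\le r^C$.*

*Proof:* (a) Take $t=1$ and $d=\lfloor\sqrt{2r}\rfloor$. Then $d\ge\sqrt r$, and $R^{d,1}$ has rank at most $r$ by (3.3). For any $p\ge3$, Theorem 2 with $\rho=1/\ln p$ gives

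$$\frac{\mathrm{TP}_p(R^{d,1})}{\|R^{d,1}\|}\ge e^{-2}d\rho^2\ge\frac{\sqrt r}{e^2\ln^2p},\tag{3.5}$$

and $e^2<8$. The bound $2\sqrt r$ is Theorem 1(a). For the last bound, use Theorem 1(b) with $k=\lfloor\ln p/\ln(2r)\rfloor\ge\ln p/(2\ln(2r))$.

(b) If $\ln p=r^{o(1)}$, the first two bounds in (a) are both $r^{1/2+o(1)}$. Otherwise $\ln p\ge r^\delta$ for some $0<\delta<1$ and infinitely many $r$. For all large such $r$, the last bound in (a) is at most $r^{1/2-\delta/3}$.

(c) Let $\rho=\varepsilon/(4C)$, and fix $d\ge2$ so large that $d\rho^2\ge d^{1-\varepsilon}$. For $t\ge1$ put $r=d^{2t}$. The matrix $R^{d,t}$ has rank at most $r$ and has $r^{d/(2\log_2d)}$ rows and columns. For $p\le r^C$, Theorem 2 gives a ratio of at least $r^{-2C\rho}r^{(1-\varepsilon)/2}=r^{1/2-\varepsilon}$. $\diamond$

The lower bounds hold for integer designs as well, since these are also continuous designs. By (3.5), reaching any fixed ratio requires $\exp(\Omega(r^{1/4}))$ modules in the worst case.

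The next two corollaries replace Theorem 2 and Lemma 2 of [16].

**Corollary 1** *For every demand matrix $R$, of any rank, and every $p\ge1$,*

$$\mathrm{TPP}_p(R)\le\mathrm{TP}_p(R)\le2\sqrt p\;\mathrm{TPP}_p(R).$$

*For every $p\ge3$, some integer matrix $R$ has $\mathrm{TP}_p(R)\ge\dfrac{\sqrt p}{8\ln^2p}\,\mathrm{TPP}_p(R)$.*

*Proof:* Let $R'$ be optimal for (TPP). It is nonnegative and has rank at most $p$, and any design for $R'$ is feasible for $R$. Theorem 1(a) gives the upper bound. The matrix in (3.5) with $r=p$ has $\mathrm{TPP}_p(R)=\|R\|$, which gives the lower bound. $\diamond$

**Corollary 2** *Let $r\ge3$. For demand matrices of rank at most $r$, restricting (P1) to $p\le r$ multiplies its optimal value by at most $2\sqrt r$. For some such matrix and some equal positive design costs, it multiplies the value by at least $\sqrt r/(8\ln^2r)$.*

*Proof:* Suppose an optimal design has more than $r$ modules. Its total cost is at least $\|R\|+\sum_{k\le r}c_k$, whereas Theorem 1(a) gives a design of total cost at most $2\sqrt r\|R\|+\sum_{k\le r}c_k$.

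For the lower bound, take the matrix in (3.5) and set every $c_k=c$. Using one module per demand type costs $\|R\|+nc$, which is below $8\|R\|/e^2$ for small $c>0$. Every design with at most $r$ modules costs at least $\sqrt r\|R\|/(e^2\ln^2r)$. $\diamond$

We turn to designs with fewer than $r$ modules, where Theorem 1(a) gives the ratio $O(r/\sqrt p)$. A better rate holds when the positive requirements of each customer have comparable values. Call $R$ *$\kappa$-balanced* if, in every column, the largest entry is at most $\kappa$ times the smallest positive entry. Every 0–1 matrix is 1-balanced, and it remains so after weighting by customer counts.

**Theorem 4** *Let $R$ be a $\kappa$-balanced $m\times n$ matrix of rank $r$, and let $\ell=\log_2(4mn)$. For every $p\ge1$,*

$$\mathrm{TP}_p(R)\le\Big(12\sqrt r+512\,\kappa\ell^4\,\frac rp\Big)\|R\|.$$

*The $r\times r$ identity matrix has $\mathrm{TP}_p(I)\ge(r/p)\|I\|$. Thus for $p\le\sqrt r$ the upper bound is best possible up to a factor $O(\kappa\ell^4)$.*

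*Proof:* Take a design for the identity matrix, and let $w_k=(\sum_ix_{ik})(\sum_jy_{kj})$. Then

$$r\le\sum_i\Big(\sum_kx_{ik}y_{ki}\Big)^{1/2}\le\sum_k\sum_i\sqrt{x_{ik}y_{ki}}\le\sum_k\sqrt{w_k}\le\sqrt{p\,\|XY\|},$$

which proves the lower bound.

For the upper bound, if $p<\ell^2$ we use Theorem 1(a) with one module. Otherwise put $p'=\lfloor p/\ell^2\rfloor\ge p/(2\ell^2)$. The largest entry of each $q_j$ lies in $[1/m,1]$. We can therefore divide the demand types into at most $\ell$ classes, in each of which the largest entries lie in one interval $(H/2,H]$. It suffices to meet each class, at the stated ratio, with $\ell p'$ modules.

Fix a class and apply Lemma 1 to it. All entries of its vectors are at most $H$, and all positive entries exceed $H/(2\kappa)$.

*Levels.* Let $s^*=\lceil\log_2\sqrt r\rceil$. A positive coefficient $\lambda_{lj}$ has level $s\in\{0,\dots,s^*-1\}$ if it lies in $(2^{-s-1},2^{-s}]$, and level $s^*$ if it is at most $2^{-s^*}$. There are at most $\ell$ levels. Let $A_{sj}$ be the sum of the level-$s$ coefficients of type $j$. By (3.1),

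$$\sum_sA_{sj}\le\sqrt{2r},\qquad A_{sj}\le2^{s+1}.\tag{3.6}$$

For $s<s^*$ the second inequality follows from $\lambda_{lj}\le2^{s+1}\lambda_{lj}^2$. For $s=s^*$ it follows from the first.

*Sampling.* Put $\pi_s=\min(1,16\kappa\ell\,2^{-s})$. Independently for all $s$ and $l$, place $l$ in a set $I_s$ with probability $\pi_s$. Define $\mu_{lj}=\lambda_{lj}/\pi_s$ if $\lambda_{lj}$ has level $s$ and $l\in I_s$, and $\mu_{lj}=0$ otherwise.

Suppose $q_{ij}>0$. The sum $V=\sum_l\mu_{lj}z_{il}$ has independent terms and mean $\mathbb EV\ge q_{ij}>H/(2\kappa)$. Each term is either a nonnegative constant or lies in $[0,b]$, where $b=H/(16\kappa\ell)$. Constants can be split into pieces of size at most $b$, so the Chernoff bound gives

$$\Pr[V<q_{ij}/2]\le\exp\big(-\mathbb EV/(8b)\big)\le e^{-\ell}\le\frac1{4mn}.$$

Thus, with probability at least $3/4$,

$$2\sum_l\mu_{lj}z_l\ge q_j\quad\text{for every type $j$ in the class.}\tag{3.7}$$

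*Modules.* Divide each $I_s$ into at most $p'$ blocks of size at most $1+|I_s|/p'$. A block $B$ gives the module $\sum_{l\in B}z_l$. Type $j$ uses this module in the amount $2\sum\mu_{lj}$, summed over those $l\in B$ for which $\lambda_{lj}$ has level $s$. There are at most $\ell p'$ modules, and the design is feasible whenever (3.7) holds.

Conditional on $l\in I_s$, the expected size of $I_s$ is at most $1+2r\pi_s$. By (3.6), the expected cost of supplying $q_j$ is therefore at most

$$2\sum_sA_{sj}\Big(2+\frac{2r\pi_s}{p'}\Big)\le4\sqrt{2r}+128\,\kappa\ell^2\,\frac r{p'}.$$

Weight these costs by $\|R_j\|$ and sum over the class. By Markov's inequality, the total is at most twice its mean with probability at least $1/2$. Hence some outcome is feasible and has ratio at most $8\sqrt{2r}+512\kappa\ell^4r/p$. $\diamond$

## 4. Algorithm

A method that searches among rank-$p$ supply matrices, such as that of [16], may stop at a matrix that cannot be assembled from $p$ modules. The following procedure converts any $R'\ge R$ of rank $r\le p$ into a design.

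(0) Normalize the nonzero columns of $R'$ to obtain the $q_j$. Choose $r$ independent ones, list each twice, and use them as a coordinate basis.

(1) Compute $M=\sum_lz_lz_l^T$ in these coordinates.

(2) If replacing some $z_l$ by some $q_j$ multiplies $\det M$ by more than $1+1/(2r)$, make the replacement and return to (1).

(3) Compute $\lambda_{lj}=z_l^TM^{-1}q_j$. Pair the members of the list, define $X$ and $Y$ by (3.2), and multiply column $j$ of $Y$ by $\|R'_j\|$.

**Theorem 5** *For rational $R'$, the procedure runs in time polynomial in the input length. It returns $r$ modules with $XY\ge R'$ and $\|(XY)_j\|\le2\sqrt r\,\|R'_j\|$ for all $j$.*

*Proof:* The guarantees follow from the proofs of Lemma 1 and Theorem 1(a). Every matrix $M$ that occurs is formed from $2r$ of the $q_j$, so its determinant is a positive rational number of polynomial bit length. Hence $|\ln\det M|$ is polynomially bounded. Each exchange increases $\ln\det M$ by at least $1/(4r)$, so there are polynomially many exchanges. Each step uses only rational linear algebra. $\diamond$

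## 5. Numerical Example

The example of Section 1 has

$$R=\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{bmatrix},\qquad\mathrm{TPP}_3(R)=8<\mathrm{TP}_3(R).$$

We apply the procedure with $R'=R$. In the basis $q_1,q_2,q_3$, the initial list has determinant 8. One exchange gives the list $(q_1,q_1,q_2,q_2,q_3,q_4)$, with determinant 12, and no further exchange improves it. The coefficients of $q_1$, for instance, are $(5,5,1,1,-2,2)/12$. Pairing consecutive members gives

$$X=\begin{bmatrix}1&1&0\\0&1&1/2\\0&0&1\\1&0&1/2\end{bmatrix},\qquad Y=\frac16\begin{bmatrix}5&1&0&2\\1&5&2&0\\2&2&8&8\end{bmatrix},\qquad XY=\frac13\begin{bmatrix}3&3&1&1\\1&3&3&2\\1&1&4&4\\3&1&2&3\end{bmatrix}.$$

This design is feasible and costs 12, well within the guarantee of $16\sqrt3$. It is not optimal: the modules DA, AB and BCD cost 10.

The lower bound of Theorem 2 becomes large only at high rank. With $d=10^5$ and $t=1$, the rank is below $p=5\times10^9$. Taking $\rho=0.05$ shows that every design with $p$ modules costs more than 29 times the demand, although (TPP) reports no over-supply at all.

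## 6. Conclusion

The rank relaxation of continuous MMD is always correct within a factor $2\sqrt p$, and this factor cannot be improved beyond logarithmic terms. The loss is not removed by allowing polynomially many more modules.

Two questions remain open. First, the bounds of Theorem 3(a) decay as different powers of $\ln p$, so they do not determine how many modules give a constant ratio. Second, we do not know whether the rate $\sqrt r+r/p$ of Theorem 4 holds, up to logarithmic factors, without the balance assumption.
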